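# Minimal Exponential Cone Formulations for Logistic Regression with $\ell_0$–$\ell_2$ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conic formulations of logistic regression use two exponential cones per observation. We determine how many are necessary when second-order cones are also available. For $m$ observations, $m+1$ always suffice. For a rational data matrix of rank $r$, the perspective relaxation of $\ell_0$–$\ell_2$ logistic regression, taken over a box containing all optimal solutions, needs exactly $r+1$, however large $m$ is. The mixed 0-1 problem with at most $k$ out of $n$ features needs exactly $\min\{k,r\}+1$, whereas its convex hull needs at least $2n$. The formulations are explicit and involve no approximation. The lower bounds rest on a transcendence theorem of Ax and hold even if arbitrary semialgebraic constraints are free.

## 1 Introduction

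Sparse logistic regression builds a binary classifier from a few of the available features. One way to compute a provably optimal classifier is to state the problem in conic form and pass it to a mixed-integer conic solver.

Let $A\in\mathbb Q^{m\times n}$ be a data matrix of rank $r\ge1$ with rows $A_i$, and let $y\in\{-1,1\}^m$ be the labels. Write $\eta_i(x)=-y_iA_ix$ and $\operatorname{sp}(\eta)=\log(1+e^\eta)$. The loss is
$$\mathcal L(x)=\frac1m\sum_{i=1}^m\operatorname{sp}(\eta_i(x)).$$
Deza and Atamtürk (2022) study, for $\gamma,\mu>0$ and $1\le k\le n$, the problems
$$\min_x\ \mathcal L(x)+\tfrac1\gamma\|x\|_2^2+\mu\|x\|_0,\tag{REG}$$
$$\min_x\ \mathcal L(x)+\tfrac1\gamma\|x\|_2^2\quad\text{s.t. }\|x\|_0\le k.\tag{CARD}$$
Their screening rules and branch-and-bound computations use a formulation with $n$ second-order cones for the regularizer and $2m$ exponential cones for the loss. The exponential cones are the only non-symmetric cones in this model and its only non-algebraic constraints. We ask how many of them are necessary.

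Two cones per observation is the standard construction (MOSEK ApS; Ye and Xie, 2021). Exponential cones can be removed if an approximation is acceptable (Fawzi et al., 2019; Ye and Xie, 2021). In the opposite direction, they represent second-order and power cones exactly (Chandrasekaran and Shah, 2017; Friberg, 2024). Within the theory of conic lifts (Gouveia et al., 2013), Saunderson (2020) identifies sets that no finite number of exponential cones can represent. For problems with indicators, a function of one linear form has a simple convex hull (Wei et al., 2022; Shafiee and Kılınç-Karzan, 2023), and the hull for least squares needs one semidefinite constraint in addition to linear ones (Wei et al., 2024). We know of no earlier exact formulation for general data with fewer than $2m$ exponential cones, and of no earlier lower bound for logistic regression that grows with the data.

**Outline** Section 2 defines the sets to be formulated. Section 3 states and derives the results. Section 4 evaluates them at the problem sizes considered by Deza and Atamtürk, and Section 5 concludes.

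## 2 Conic Reformulations

The exponential cone is
$$\{(a,b,c): b>0,\ a\ge be^{c/b}\}\cup\{(a,0,c):a\ge0,\ c\le0\}.$$
A rotated second-order cone is written $a^2\le b\cdot c$, and this notation includes $b,c\ge0$. The standard formulation of the loss imposes $s_i\ge\operatorname{sp}(\eta_i)$ through $e^{\eta_i-s_i}+e^{-s_i}\le1$.

Fix a box $X=[-U,U]^n$ with $U\ge\sqrt{\gamma\log2}$, and an integer $R\ge U\max_i\|A_i\|_1$. Then $|\eta_i|\le R$ on $X$. Define
$$E=\{(x,t):\mathcal L(x)\le t\},\qquad E_X=\{(x,t)\in E:x\in X\},$$
$$P_k=\Big\{(x,z,t):x\in X,\ z\in[0,1]^n,\ \sum_jz_j\le k,\ \mathcal L(x)+\frac1\gamma\sum_j\frac{x_j^2}{z_j}\le t\Big\},$$
$$F_k=\{(x,z,t)\in P_k:z\in\{0,1\}^n\}.$$
Here $x_j^2/0$ is $0$ if $x_j=0$ and $\infty$ otherwise. Each such perspective term takes one rotated cone (Aktürk et al., 2009).

Problem (CARD) minimizes $t$ over $F_k$, and (REG) minimizes $t+\mu\sum_jz_j$ over $F_n$. Their perspective relaxations use $P_k$ and $P_n$ instead. The point $x=z=0$ has value $\log2$, so the box removes no optimal solution of any of these problems.

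A *formulation* of a set $T$ is a finite system of exponential cone constraints and semialgebraic constraints, with real coefficients, whose solution set projects onto $T$. Let $\nu(T)$ be the least number of exponential cones in a formulation of $T$. Semialgebraic constraints include second-order, semidefinite and rational power cones, binary restrictions, and nonconvex polynomial inequalities.

A formulation is *compact* if, besides exponential cones, it has only linear constraints and rotated cones, and its numbers of variables and constraints are polynomial in $R$ and the encoding length of $A$.

We use one standard construction (Ben-Tal and Nemirovski, 2001a). Let $\alpha_1,\dots,\alpha_d\ge0$ be rationals with sum at most one and common denominator $B\ge2$. For $v\ge0$, the constraint
$$0\le w\le\prod_iv_i^{\alpha_i}\tag{1}$$
takes $O(d\log B)$ rotated cones. To see this, clear denominators and pad with factors $w$ and $1$ until the degree is a power of two. Then take pairwise geometric means along a binary tree in which equal leaves are adjacent.

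## 3 Minimal Formulations

We state the four results together and derive them afterwards. Let
$$G=\{(v,g):v\ge0,\ g\ge1,\ g^3(1+v^4)\le2\}.$$

**Proposition 1 (Logistic loss).** *We have $\mathcal L(x)\le t$ if and only if there are $a,v,g\in\mathbb R^m$ and $w\in\mathbb R$ such that*
$$\begin{aligned}
&a_i\ge0,\quad a_i\ge\eta_i(x),\quad v_i\ge\exp\Big(\frac{\eta_i(x)-2a_i}4\Big),\quad(v_i,g_i)\in G,\qquad i\in[m],\\
&\prod_ig_i^{1/m}\ \ge\ w\ \ge\ \exp\Big(\frac{\log2-t+\frac1m\sum_ia_i}3\Big).
\end{aligned}\tag{2}$$
*This system takes $m+1$ exponential cones and fewer than $7m$ rotated cones.*

**Proposition 2 (Perspective relaxation).** *We have*
$$\nu(E_X)=\nu(P_k)=r+1,$$
*and compact formulations attain this number. Moreover, $\nu(E)\ge r+1$, so (2) has the fewest possible exponential cones whenever $r=m$.*

**Proposition 3 (Mixed 0-1 problem).** *We have*
$$\nu(F_k)=\min\{k,r\}+1.$$
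*This number is attained by a compact formulation together with the restriction $z\in\{0,1\}^n$.*

**Proposition 4 (Convex hull).**

*(a) If $A$ has no zero column, then $\nu(\operatorname{conv}F_k)\ge2n$, with equality for $k=1$.*

*(b) If $A$ has no zero entry, $k<n$, and every $k$ columns of $A$ have rank at least $\rho$, then $\nu(\operatorname{conv}F_k)\ge n(\rho+1)$.*

Thus, for data in general position and $k<n$, the convex hull needs at least $n$ times as many exponential cones as the mixed 0-1 set.

### 3.1 Derivation of Proposition 1

The difficulty in formulating $G$ is that it bounds a variable from above by a reciprocal. We relax the reciprocal and charge the error to the slack of another cone.

Suppose that $\delta\ge0$ and
$$\delta^2\le q\cdot1,\qquad q^2\le\delta\cdot c,\qquad\delta^2\le(\delta+q)\cdot(1-\kappa).\tag{3}$$
Put $\varepsilon=q-\delta^2\ge0$. Then
$$c\ge\delta q\qquad\text{and}\qquad(1+\delta)\kappa\le e^{\varepsilon}.\tag{4}$$
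Both are clear for $\delta=0$. For $\delta>0$ we have $c\ge q^2/\delta\ge\delta q$ and
$$(1+\delta)\kappa\le\frac{(1+\delta)(\delta+\varepsilon)}{\delta+\delta^2+\varepsilon}=1+\frac{\delta\varepsilon}{\delta+\delta^2+\varepsilon}\le1+\varepsilon.$$
The values $q=\delta^2$, $c=\delta^3$, $\kappa=1/(1+\delta)$ satisfy (3).

**Lemma 1.** *Let $v\ge0$ and $\delta=g-1\ge0$. Then $(v,g)\in G$ if and only if some $q,c,\kappa,\sigma$ satisfy (3) and*
$$\sigma^2\le(1-3\delta-3q-c)\cdot\kappa,\qquad v^2\le\sigma\cdot\kappa.$$

*Proof.* If $(v,g)\in G$, take the values above and $\sigma=((2-g^3)/g)^{1/2}$. Conversely, (4) gives $c\ge\delta^3$, so
$$0\le1-3\delta-3q-c\le2-g^3-3\varepsilon.$$
Hence $0\le2-g^3\le1$, and the last expression is at most $(2-g^3)e^{-3\varepsilon}$. By (4) again,
$$v^4\le(1-3\delta-3q-c)\kappa^3\le(2-g^3)/g^3.\qquad\square$$

The set $G$ only covers $v\le1$. The variables $a_i$ in (2) fold each margin into this range, in the spirit of the reflections of Ben-Tal and Nemirovski (2001b).

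*Proof of Proposition 1.* Suppose $a\ge\eta^+:=\max\{0,\eta\}$. Then
$$e^a+e^{\eta-a}-1-e^\eta=(e^a-1)(1-e^{\eta-a})\ge0.$$
Thus $a+\operatorname{sp}(\eta-2a)\ge\operatorname{sp}(\eta)$, with equality at $a=\eta^+$.

A solution of (2) has $3\log g_i\le\log2-\operatorname{sp}(\eta_i-2a_i)$. The last line of (2) then gives
$$t\ge\frac1m\sum_i\big(a_i+\operatorname{sp}(\eta_i-2a_i)\big)\ge\mathcal L(x).$$
Conversely, if $t\ge\mathcal L(x)$, take $a_i=\eta_i^+$, $v_i=e^{-|\eta_i|/4}$ and $g_i=(2/(1+v_i^4))^{1/3}\ge1$.

Lemma 1 uses five rotated cones per observation, and the geometric mean uses fewer than $2m$. $\square$

### 3.2 Derivation of Proposition 2

**Upper bound.** We spend exponential cones only on a basis of the margins and on the objective. The other margins are tied to the basis by an exact penalty. This penalty is not convex in the variables we use, but the curvature of the loss compensates for it.

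The next lemma supplies that curvature. It builds on the familiar exp-concavity of the logistic loss on bounded sets (e.g., Hazan et al., 2014). Scheiderer (2021) shows that every closed convex semialgebraic planar set has some second-order cone formulation. We need one of logarithmic size.

Put $\psi=\operatorname{sp}-\log2$.

**Lemma 2.** *Let $C\ge0$ be an integer, $M\ge32(C+1)e^R$ a power of two, and $K\ge(C+2)M$ an integer. Put $f_C(\eta)=\psi(\eta)+C\eta$ and $\Gamma(v)=\exp(-f_C(M\log v)/K)$. Then*
$$H_C=\{(v,h):e^{-R/M}\le v\le e^{R/M},\ 0\le h\le\Gamma(v)\}$$
*has a formulation with $O(\log K)$ linear constraints and rotated cones.*

*Proof.* Let $\beta=e^{-R/M}$ and $2^J=M/4$. Consider the system
$$\begin{aligned}
&u=\beta(1+\delta_0)\le1,\qquad\delta_0\ge0,\qquad\bar u\ge0,\\
&\delta_0^2\le q_0\cdot1,\qquad\delta_0^2\le(\delta_0+q_0)\cdot(1-\beta\bar u),\\
&\delta_{j+1}=2\delta_j+q_j,\quad q_j^2\le\delta_j\cdot c_j,\quad q_j^2\le(q_{j+1}-4q_j-4c_j)\cdot1,\qquad0\le j<J,\\
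&\big(e^{-R/4}(1+\delta_J),\,g\big)\in G.
\end{aligned}\tag{5}$$
For each $u\in[\beta,1]$ it has an *exact solution*, in which $1+\delta_j=(u/\beta)^{2^j}$, $q_j=\delta_j^2$, $c_j=\delta_j^3$, $\bar u=1/u$ and $3\log g=-\psi(M\log u)$.

In an arbitrary solution put $\varepsilon_j=q_j-\delta_j^2$ and $\varepsilon=\varepsilon_0\ge0$. If $\varepsilon_j\ge0$, then $c_j\ge\delta_jq_j$ as in (4), and
$$\varepsilon_{j+1}\ge q_j^2+4q_j+4\delta_jq_j-(2\delta_j+q_j)^2=4\varepsilon_j.$$
So $\varepsilon_j\ge4^j\varepsilon$. Since $1+\delta_{j+1}=(1+\delta_j)^2+\varepsilon_j$ and $4^{J-1}=M^2/64$,
$$1\ge e^{-R/4}(1+\delta_J)\ge u^{M/4}+e^{-R/4}M^2\varepsilon/64.$$
The slope of $\log(1+s^4)$ on $[e^{-R/4},1]$ is at least $2e^{-3R/4}$. With (4) and the bound on $M$, we get
$$u\bar u\le e^\varepsilon,\qquad3\log g\le-\psi(M\log u)-(C+1)M\varepsilon.\tag{6}$$

For the part of $H_C$ with $v\le1$, add to (5) the constraints
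$$v=u,\qquad0\le h\le g^{3/K}\bar u^{CM/K}.$$
By (6), $K\log h\le-f_C(M\log v)$. The exact solution attains this bound.

For the part with $v\ge1$, add to a second copy of (5) the constraints
$$1\le v\le1/\beta,\qquad v\le\bar u,\qquad0\le h\le g^{3/K}u^{(C+1)M/K}.$$
Put $Z=M\log u$, so that $M\log v\le M\varepsilon-Z$. Since $\psi(-Z)=\psi(Z)-Z$ and $0\le f_C'\le C+1$,
$$K\log h\le-f_C(-Z)-(C+1)M\varepsilon\le-f_C(M\varepsilon-Z)\le-f_C(M\log v).$$
The exact solution with $u=1/v$ attains this bound. Both constraints on $h$ have the form (1).

It remains to join the two parts. Differentiation shows that $\Gamma''\le0$ if and only if $f_C''\ge f_C'/M+(f_C')^2/K$. On $[-R,R]$ the left side is at least $e^{-R}/4$ and the right side is at most $2(C+1)/M$. So $\Gamma$ is concave, and $\Gamma(1)=1$. For $v_1\le1\le v_2$ it follows that
$$\Gamma(v_1)+\Gamma(v_2)-1\le\Gamma(v_1+v_2-1),$$
with equality if $v_1=1$ or $v_2=1$. Hence $H_C$ is described by $v=v_1+v_2-1$ and $0\le h\le h_1+h_2-1$, with $(v_1,h_1)$ in the first part and $(v_2,h_2)$ in the second. $\square$

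Let $I\subseteq[m]$ index a row basis of $A$, and write $\eta_i=\sum_{l\in I}b_{il}\eta_l$ with rational $b_{il}$. Let $Q=\lceil\max|b_{il}|\rceil$ and $C=2mQ$. Take the smallest $M$ and $K$ allowed by Lemma 2, and use them for both $H_C$ and $H_0$. For $x\in X$, impose
$$\begin{aligned}
&v_l\ge\exp(\eta_l(x)/M),\qquad(v_l,h_l)\in H_C,&&l\in I,\\
&(v_i,h_i)\in H_0,&&i\notin I,\\
&d_i\ge0,\qquad d_i^K\le\prod_{l\in I}v_l^{MQ},\qquad d_i^K\le v_i^M\prod_{l\in I}v_l^{M(Q-b_{il})},&&i\in[m],\\
&\prod_i(h_id_i)^{1/(2m)}\ge w\ge\exp\Big(\frac{\log2-t-Q\sum_{l\in I}\eta_l(x)}{2K}\Big).
\end{aligned}\tag{7}$$
In each bound on $d_i^K$, the exponents are nonnegative and sum to at most $M(1+2mQ)\le K$. These bounds therefore have the form (1). The $b_{il}$ have polynomial encoding length and $\log K=O(R+\log(mQ))$. So (7) is compact, and it has $r+1$ exponential cones.

Put $Y_i=M\log v_i$. Taking logarithms in (7) gives $Y_l\ge\eta_l$ for $l\in I$, and
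$$t\ge\frac1m\sum_i\Big[\operatorname{sp}(Y_i)+\Big(\sum_{l\in I}b_{il}Y_l-Y_i\Big)^++Q\sum_{l\in I}(Y_l-\eta_l)\Big].$$
The last two terms in the bracket sum to at least $(\eta_i-Y_i)^+$. As $\operatorname{sp}$ is increasing and 1-Lipschitz, $t\ge\mathcal L(x)$. Conversely, taking $Y_i=\eta_i$ and the largest allowed $h_i,d_i,w$ permits every $t\ge\mathcal L(x)$. Thus (7) is a formulation of $E_X$.

**Lower bound.** We show that $N$ exponential cones can account for only $N$ independent failures of the chain rule under abstract derivations. The use of derivations that respect exponentiation is due to Wilkie; see Kirby (2010), whose Fact 6.4 is essentially Step 2 below. The final argument with a rational linear functional is modeled on the Dehn invariant.

We use two published results.

* **Analytic choice** (Wilkie, 1996; van den Dries and Miller, 1994). Suppose a set is defined by semialgebraic conditions and equations $w_l=e^{u_l}$, and its projection contains an open ball. The same may be supposed of any subset that is first-order definable from these. Then the projection has a real-analytic section over some smaller open ball.
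* **Ax's theorem** (Ax, 1971, Theorem 3). Let $\mathcal D$ be a set of derivations of a field of characteristic zero, with common field of constants $\mathbb K$. Let $o_1,\dots,o_h$ be linearly independent over $\mathbb Q$ modulo $\mathbb K$. Let $w_i\ne0$ satisfy $Dw_i=w_iDo_i$ for all $D\in\mathcal D$. Then
$$\operatorname{trdeg}_{\mathbb K}\mathbb K(o,w)\ge h+\operatorname{rank}(Do_i)_{D\in\mathcal D,\,i\le h}.$$

For an open ball with coordinates $\xi$, let $\mathbb F$ be the field of quotients of real-analytic functions on it. A *derivation* is an $\mathbb R$-linear map $D:\mathbb F\to\mathbb F$ that obeys the product rule. For analytic $u$ and $\varphi$, define
$$\theta_D(u)=Du-e^{-u}D(e^u),\qquad\Delta_D(\varphi)=D\varphi-\nabla\varphi'D\xi.$$
The map $\theta_D$ is $\mathbb Q$-linear and vanishes on constants. The map $\Delta_D$ vanishes on rational functions.

**Lemma 3.** *Suppose $\varphi(\xi)=\min\{t:(\xi,t)\in T\}$ is attained and analytic on an open ball. Let $\alpha_s,\chi_s$ be finitely many analytic functions there, with the $\alpha_s$ linearly independent over $\mathbb Q$. Suppose that, on every smaller ball and for every derivation $D$,*
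$$\Delta_D(\varphi)=\sum_s\alpha_s\,\theta_D(\chi_s).$$
*Then $\nu(T)$ is at least the dimension of the $\mathbb Q$-span of the $\chi_s$ modulo constants.*

*Proof.* Take a formulation of $T$ with $N$ exponential cones. A point $(a,b,c)$ lies in the exponential cone if and only if, for some $u$ and $w=e^u$,
$$(b>0,\ c=ub,\ a\ge bw)\quad\text{or}\quad(b=0,\ a\ge0,\ c\le0).$$
So $T$ is the projection of the set of points $\zeta=(\xi,t,u,w,\dots)$ that lie in a semialgebraic set $\Sigma$ and satisfy $w_l=e^{u_l}$ for $l\in[N]$. Apply analytic choice to those points at which $t$ is minimal for the given $\xi$. On a smaller ball $W$ we obtain an analytic section $\zeta(\xi)$ with $t=\varphi(\xi)$. We work on $W$ and regard $u_1,\dots,u_N$ as functions there.

*Step 1. If $\theta_D(u_l)=0$ for all $l$, then $\Delta_D(\varphi)=0$.*

Let $V$ be the real Zariski closure of $\zeta(W)$. It is irreducible, because the analytic functions on $W$ form an integral domain. A polynomial that does not vanish identically on $V$ is nonzero at $\zeta(\xi)$ for all $\xi$ in a dense open set. The singular points of $V$ form a proper algebraic subset (Bochnak et al., 1998, Section 3.3). Hence, for $\xi$ in a dense open subset of $W$:

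1. The point $\zeta(\xi)$ is a nonsingular point of $V$.
2. Each polynomial in the description of $\Sigma$ either vanishes on $V$ or is nonzero at $\zeta(\xi)$.
3. The rank of the forms $w_l\,du_l-dw_l$ on the tangent space of $V$ at $\zeta(\xi)$ is maximal among nonsingular points.

The third condition is the nonvanishing of a minor of a polynomial matrix.

By the second condition, a neighborhood of $\zeta(\xi)$ in $V$ lies in $\Sigma$. By the first and third, the map $(u_l-\log w_l)_l$ has constant rank on $V$ near $\zeta(\xi)$. Its zero set is therefore locally a manifold of feasible points. The tangent space of this manifold consists of the tangent vectors of $V$ on which the $N$ forms vanish. On the manifold $t-\varphi\ge0$, with equality at $\zeta(\xi)$. So $dt-\nabla\varphi'd\xi$ vanishes on that tangent space.

For each polynomial $p$ vanishing on $V$, applying $D$ to $p(\zeta)=0$ gives $\nabla p(\zeta)'D\zeta=0$. Also $w_lDu_l-Dw_l=0$ by assumption. Away from its poles, the vector $D\zeta$ thus takes values in the tangent space above. Hence $\Delta_D(\varphi)$ vanishes on a dense open set, and it is zero.

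*Step 2. If analytic functions $o_1,\dots,o_h$ are linearly independent over $\mathbb Q$ modulo constants, then the values $\theta_D(o_1),\dots,\theta_D(o_h)$ can be prescribed arbitrarily.*

The vectors $(Do,De^o)$ form an $\mathbb F$-linear space whose dimension is $\operatorname{trdeg}_{\mathbb R}\mathbb R(o,e^o)$. The values $\theta_D(o_i)$ define a linear map from this space to $\mathbb F^h$. Let $\mathcal D$ be the set of derivations sent to zero. It contains the partial derivatives, so its field of constants is $\mathbb R$. The kernel of the map has dimension $\operatorname{rank}(Do_i)_{D\in\mathcal D,\,i\le h}$. By Ax's theorem, the image has dimension $h$.

*Step 3.* Work modulo constants, and suppose some $\chi_s$ is outside the $\mathbb Q$-span of the $u_l$. Then some $\mathbb Q$-valued linear functional on the span of all $u_l$ and $\chi_s$ vanishes on every $u_l$ but not on every $\chi_s$. By Step 2, it equals $\theta_D$ for some $D$. Step 1 gives $\sum_s\alpha_s\theta_D(\chi_s)=0$, which contradicts the independence of the $\alpha_s$. So all $\chi_s$ lie in a space of dimension at most $N$. $\square$

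We now compute $\Delta_D$ for the loss. Let $s=\operatorname{sp}(\eta)$. Applying $D$ to $e^s=1+e^\eta$ gives
$$Ds-\operatorname{sp}'(\eta)D\eta=\theta_D(s)-\operatorname{sp}'(\eta)\,\theta_D(\eta).$$
Average this over the observations and use the $\mathbb Q$-linearity of $\theta_D$. For any analytic map $x=x(\xi)$,
$$D\mathcal L(x)-\nabla\mathcal L(x)'Dx=\theta_D(\mathcal L(x))-\sum_{l\in I}\alpha_l(x)\,\theta_D(\eta_l(x)),\tag{8}$$
where $\alpha_l=\frac1m\sum_ib_{il}\operatorname{sp}'(\eta_i)$.

The functions $1$ and $\alpha_l$, $l\in I$, are linearly independent on every open set. Indeed, $\sum_lc_l\alpha_l$ is the derivative of $\mathcal L$ along any direction $d$ with $\eta_l(d)=c_l$ for $l\in I$. If $c\ne0$, it increases strictly along $d$.

*Proof of Proposition 2.* System (7) formulates $E_X$, and $n$ more rotated cones give $P_k$. For the lower bounds on $E$ and $E_X$, apply Lemma 3 with $\varphi=\mathcal L$ and (8). The $r+1$ functions $\mathcal L$ and $\eta_l$, $l\in I$, are independent modulo constants, because $\mathcal L$ is not affine. For $P_k$, take a ball of interior points $(x,z)$. There $\varphi$ differs from $\mathcal L$ by a rational function, so $\Delta_D(\varphi)$ is unchanged. $\square$

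**Remark.** If $r=m$, the standard $2m$ cones are necessary for the set $\{(x,s):s_i\ge\operatorname{sp}(\eta_i(x)),\ i\in[m]\}$. Add the constraint $t\ge\sum_i\omega_is_i$, with positive weights that are linearly independent over $\mathbb Q$. Lemma 3 then applies with the $2m$ coefficients $\omega_i$ and $-\omega_i\operatorname{sp}'(\eta_i)$, and the $2m$ functions $\operatorname{sp}(\eta_i)$ and $\eta_i$. The saving in Proposition 1 is possible because only the average loss has to be represented.

### 3.3 Derivation of Proposition 3

Let $A^S$ be the submatrix with columns in $S$, and let $\mathbf 1_S$ be the indicator vector of $S$. Once the support $S$ is fixed, only the rank of $A^S$ matters. The indicators can select the matching version of (7), so that all supports share the same cones.

*Proof of Proposition 3.* Choose $S$ with $|S|=\operatorname{rank}A^S=\min\{k,r\}$. Fixing $z=\mathbf 1_S$ in a formulation of $F_k$ leaves the epigraph of the loss for $A^S$ plus a quadratic. Lemma 3 and (8) give the lower bound.

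If $k\ge r$, the upper bound follows from Proposition 2. Suppose $k<r$. For $|S|\le k$, Gaussian elimination gives $k$ rows $I(S)$ that span the rows of $A^S$, together with coefficients $b_{il}(S)$. The verification of (7) did not use the independence of the rows in $I$. Choose one $Q\ge1$, of polynomial encoding length, that bounds all $|b_{il}(S)|$. Then (7) represents the loss on vectors supported on $S$ with $k+1$ exponential cones. The solutions exhibited for $t=\mathcal L(x)$ are uniformly bounded, so we may impose a common bound on all variables.

Give each cone its own three variables, and pad the systems to the same size. They now differ only in rational linear constraints, since the constraints involving irrational constants can be taken independent of $S$. Scale the varying coefficients to integers, and write each as a difference of nonnegative integers. Their binary digits are computable from $z=\mathbf 1_S$ in polynomial time, and hence by a NAND circuit of polynomial size.

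If $a\in\{0,1\}$ and $|b|\le B$, the equation $p=ab$ is equivalent to
$$|p|\le Ba,\qquad|p-b|\le B(1-a).$$
These linear inequalities express each gate $1-ab$ and each product of a digit with a variable. All gate values are automatically binary when $z$ is. We obtain a single system with $k+1$ exponential cones that reduces to the system for $S$ at $z=\mathbf 1_S$. Adding the cardinality constraint, the perspective terms and a new epigraph variable gives $F_k$. $\square$

### 3.4 Derivation of Proposition 4

A typical point on the lower boundary of the convex hull mixes $n+1$ supports. We show that each of them contributes its own terms in Lemma 3.

Let $f(x)=\mathcal L(x)+\|x\|_2^2/\gamma$. For a vector $d$, let $d_S$ be $d$ with its entries outside $S$ set to zero. For $|S|\le k$ and $c\in\mathbb R^n$, let $x^S(c)$ minimize $f(x)-c'x$ over vectors supported on $S$, and let $\omega_S(c)$ be the minimum. Then
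$$x^S=\tfrac\gamma2\big(c-\nabla\mathcal L(x^S)\big)_S.\tag{9}$$
By strong convexity, $c_S\mapsto x^S$ is an analytic diffeomorphism of $\mathbb R^S$. For $c$ near $\nabla\mathcal L(0)$, all $x^S(c)$ lie in $X$.

For each such $c$, take a facet of the lower convex hull of the points $(\mathbf 1_S,\omega_S(c))$. It gives an affine function $\pi_c$ with $\pi_c(\mathbf 1_S)\le\omega_S(c)$ for all $S$, and with equality at $n+1$ affinely independent points $\mathbf 1_{S_0},\dots,\mathbf 1_{S_n}$. We number them so that $\mathbf 1_{S_1},\dots,\mathbf 1_{S_n}$ are linearly independent. If $k<n$, we also require $|S_1|=\dots=|S_n|=k$. This is achieved by a facet whose projection meets $\{\sum_jz_j=k\}$ in dimension $n-1$.

There are finitely many choices of $S_0,\dots,S_n$, and each is valid on a closed set of vectors $c$. So one choice is valid on an open ball. Fix it, write $x^j=x^{S_j}(c)$, and consider
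$$(x,z)=\sum_{j=0}^n\lambda_j\,(x^j,\mathbf 1_{S_j}),\qquad\lambda>0,\quad\sum_j\lambda_j=1.$$
The vector $z$ determines $\lambda$. The matrix $\partial x/\partial c$ is a positive combination of the inverse Hessians of $f$ on the sets $S_j$, padded with zeros. It is positive definite because these sets cover $[n]$. Thus $(c,\lambda)$ are analytic coordinates on a ball of points $(x,z)$.

The inequality $t\ge c'x+\pi_c(z)$ is valid for $\operatorname{conv}F_k$ and tight at each point $(x^j,\mathbf 1_{S_j},f(x^j))$. Therefore, for $T=\operatorname{conv}F_k$,
$$\varphi(x,z)=\sum_j\lambda_jf(x^j),\qquad\nabla\varphi=(c,\nabla\pi_c).$$

Expand $\Delta_D(\varphi)$ by the product rule. The terms containing $D\lambda_j$ sum to $\pi_c(0)\sum_jD\lambda_j=0$. Also $c'Dx^j=\nabla f(x^j)'Dx^j$ by (9). Let $I_j$ index a row basis of $A^{S_j}$, and apply (8) to each of these matrices:
$$\Delta_D(\varphi)=\sum_{j=0}^n\lambda_j\Big[\theta_D(\mathcal L(x^j))-\sum_{l\in I_j}\alpha_{jl}(x^j)\,\theta_D(\eta_l(x^j))\Big].$$
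The coefficients $\lambda_j$ and $\lambda_j\alpha_{jl}(x^j)$ are linearly independent. Indeed, varying $\lambda$ at fixed $c$ separates the indices $j$, and for each $j$ independence was shown after (8).

By Lemma 3, $\nu(\operatorname{conv}F_k)$ is at least the rational dimension, modulo constants, of the span of all $\mathcal L(x^j)$ and $\eta_i(x^j)$. It is therefore at least the real dimension.

*Proof of Proposition 4.* Consider a relation
$$\sum_{j=1}^n\big[a_j\mathcal L(x^j)+(b^j)'x^j\big]=\text{constant},\tag{10}$$
where $b^j$ is supported on $S_j$ and lies in the real row space of $A^{S_j}$. By analyticity, it holds for all $c\in\mathbb R^n$. Put $c=2sd/\gamma$ and let $s\to\infty$. Since $\nabla\mathcal L$ is bounded, (9) gives $x^j=sd_{S_j}+O(1)$. With $\Lambda(x)=\frac1m\sum_i\eta_i(x)^+$, dividing (10) by $s$ yields
$$\sum_{j=1}^n\big[a_j\Lambda(d_{S_j})+(b^j)'d\big]=0\qquad\text{for all }d.\tag{11}$$

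(a) Since $A$ has no zero column, its row space contains a vector $b$ with no zero entry. Consider relations with $b^j=\beta_jb_{S_j}$. Add (11) for $d=e_i$ and $d=-e_i$, where $e_i$ is a unit vector. As $\Lambda(e_i)+\Lambda(-e_i)>0$ for every $i$, we get $\sum_ja_j\mathbf 1_{S_j}=0$, so $a=0$. Then (11) gives $\sum_j\beta_j\mathbf 1_{S_j}=0$, so $\beta=0$. The $2n$ functions $\mathcal L(x^j)$ and $b'x^j$ are thus independent modulo constants.

For $k=1$, the set $F_1$ is a union of a ray and $n$ sets with one feature each. By (7), each of the latter has a formulation with two exponential cones, in which all variables other than the final epigraph variable can be bounded. The disjunctive formulation of their convex hull (Ceria and Soares, 1999) has $2n$ exponential cones.

(b) The convex piecewise linear function $d\mapsto\Lambda(d_{S_j})$ is nondifferentiable exactly on the hyperplanes $A_id_{S_j}=0$. Their normals have support $S_j$, so different indices $j$ give different hyperplanes. Hence (11) forces $a=0$, and then $\sum_jb^j=0$.

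Substitute (9) into (10), and let $s\to\infty$ with $d$ on none of these hyperplanes. This shows that $\sum_j(b^j)'\nabla\Lambda(d_{S_j})$ has the same value for all such $d$. Now cross the hyperplane $A_id_{S_j}=0$ at a point that lies on no other. Only the $j$-th term can change, and it changes by a nonzero multiple of $A_ib^j$. Thus $Ab^j=0$. Since $b^j$ lies in the row space of $A^{S_j}$, it is zero.

So (10) has no nontrivial solution, and the dimension is at least
$$\sum_{j=1}^n\big(\operatorname{rank}A^{S_j}+1\big)\ge n(\rho+1).\qquad\square$$

## 4 Cone Counts for the Test Instances

Table 1 evaluates the results at four problem sizes from Deza and Atamtürk (2022). The entries are computed from the dimensions alone, for a matrix of full rank with no zero column. We have run no solver experiments.

**Table 1.** Numbers of exponential cones.

| Size | $m$ | $n$ | Standard | $\nu(P_k)$ | $\nu(F_{50})$ | $\nu(\operatorname{conv}F_k)$ |
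|---|---:|---:|---:|---:|---:|---:|
| synthetic | 1,000 | 200 | 2,000 | 201 | 51 | ≥ 400 |
| genomic | 107 | 22,883 | 214 | 108 | 51 | ≥ 45,766 |
| arcene | 100 | 10,000 | 200 | 101 | 51 | ≥ 20,000 |
| newsgroups | 1,977 | 28,467 | 3,954 | 1,978 | 51 | ≥ 56,934 |

In the last three rows, the short system (2) already attains $\nu(P_k)$. Systems (2) and (7) preserve the optimal value and the optimal $x$ of the perspective relaxation, so screening rules based on these quantities apply unchanged. Both systems add rotated cones, and (7) can be poorly scaled. We make no claim about running time.

## 5 Conclusion

The number of exponential cones needed for $\ell_0$–$\ell_2$ logistic regression is governed by the rank of the data. It is $r+1$ for the perspective relaxation and $\min\{k,r\}+1$ for the mixed 0-1 problem. The convex hull needs at least $2n$, even for a single observation.

Three questions remain open. For dependent rows and unbounded $x$, we only know that $r+1\le\nu(E)\le m+1$. For $k>1$, we do not know the exact value of $\nu(\operatorname{conv}F_k)$. We also do not know whether $2m$ exponential cones are necessary for independent rows when all other constraints must be linear.

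## References

Aktürk, M. S., Atamtürk, A., and Gürel, S. A strong conic quadratic reformulation for machine-job assignment with controllable processing times. *Oper. Res. Lett.* 37, 2009.

Ax, J. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

Ben-Tal, A. and Nemirovski, A. *Lectures on Modern Convex Optimization*. SIAM, 2001a.

Ben-Tal, A. and Nemirovski, A. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001b.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Ceria, S. and Soares, J. Convex programming for disjunctive convex optimization. *Math. Program.* 86, 1999.

Chandrasekaran, V. and Shah, P. Relative entropy optimization and its applications. *Math. Program.* 161, 2017.

Deza, A. and Atamtürk, A. Safe screening for logistic regression with $\ell_0$–$\ell_2$ regularization. arXiv:2202.00467, 2022.

van den Dries, L. and Miller, C. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.

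Fawzi, H., Saunderson, J., and Parrilo, P. A. Semidefinite approximations of the matrix logarithm. *Found. Comput. Math.* 19, 2019.

Friberg, H. A. An exponential cone representation of the general power cone. Optimization Online, 2024.

Gouveia, J., Parrilo, P. A., and Thomas, R. R. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.

Hazan, E., Koren, T., and Levy, K. Y. Logistic regression: Tight bounds for stochastic and online optimization. *COLT*, 2014.

Kirby, J. Exponential algebraicity in exponential fields. *Bull. London Math. Soc.* 42, 2010. arXiv:0810.4285.

MOSEK ApS. *MOSEK Modeling Cookbook*, Chapter 5.

Saunderson, J. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* 30, 2020.

Scheiderer, C. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.* 5, 2021.

Shafiee, S. and Kılınç-Karzan, F. Constrained optimization of rank-one functions with indicator variables. arXiv:2303.18158, 2023.

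Wei, L., Gómez, A., and Küçükyavuz, S. Ideal formulations for constrained convex optimization problems with indicator variables. *Math. Program.* 192, 2022.

Wei, L., Atamtürk, A., Gómez, A., and Küçükyavuz, S. On the convex hull of convex quadratic optimization problems with indicators. *Math. Program.* 204, 2024.

Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

Ye, Q. and Xie, W. Second-order conic and polyhedral approximations of the exponential cone: Application to mixed-integer exponential conic programs. arXiv:2106.09123, 2021.
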